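# Lower Bounds for Optimum Tree Placement with a Maximum Wire Length

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $T$ be a tree of two-input gates whose pins are fixed at integer points of the plane. A placement of the gates on the integer grid with least total wire length can be found in linear time. So can a grid placement in which no wire is longer than a given bound $L$, if one exists. We show that minimizing total length subject to this bound is NP-hard on the grid when coordinates are written in binary. On a die of side $D$ with $n$ gates, the problem can be solved in $O(nD^2\log D)$ time, and under the Strong Exponential Time Hypothesis the exponent of $D$ is optimal. Under the same hypothesis, the best exponent of $1/\varepsilon$ for a $(1+\varepsilon)$-approximation is also 2. If gates may lie off the grid, the problem is a linear program, but we give trees whose cost function has $2^{\Omega(n)}$ linear pieces and trees whose optimum placements need denominators $2^{\Omega(n)}$. All constructions use two-pin nets of unit weight.

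## 1. INTRODUCTION

Let $T$ be a tree of gates connected to fixed pins. Chatterjee, Wei, Mishchenko and Brayton [3] give a linear time point placement algorithm (DP) that minimizes the total semi-perimeter length of the nets of $T$. It summarizes each sub-tree by one axis-parallel rectangle. If the pins are on the integer grid, it can put the gates on the grid at no extra cost.

They relate their algorithm to deferred merge embedding (DME) [2], which enforces distance requirements by passing tilted rectangles up a tree. It is natural to ask for one algorithm that does both jobs, since timing and drive strength limit the length of individual wires. We study the simplest such problem: minimize the total length, given that no wire may be longer than $L$. One might expect octagons to serve as the summary. We prove instead that

1. on the grid the problem is NP-hard, for coordinates in binary;
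2. under the Strong Exponential Time Hypothesis (SETH), tabulating all $O(D^2)$ grid positions of every gate gives the best possible exponent of the die side $D$, among algorithms polynomial in the rest of the input; and
3. off the grid, and without any hypothesis, the cost function that replaces the rectangle can have exponentially many pieces.

The hardness in item 1 uses an exponentially large die. This is unavoidable unless P = NP, because tabulation is polynomial in $n$ and $D$.

The difficulty comes from the interaction of the two geometries. Minimizing length can force two gates to agree in $x$ or in $y$. A wire stretched to length $L$ can force them to agree, up to a constant, in $x+y$ or in $x-y$. A tree that has both mechanisms can do arithmetic.

Section 2 defines the problem and states the upper bounds. Section 3 gives the lower bounds, Section 4 compares them with earlier work, and Section 5 draws some consequences. The upper bounds and the gadgets are verified in the appendix.

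## 2. THE BOUNDED PLACEMENT PROBLEM

### 2.1 The Problem

For a point $p$ with coordinates $x(p),y(p)$, write
$$\|p\|=|x(p)|+|y(p)|,\qquad s(p)=x(p)+y(p),\qquad d(p)=x(p)-y(p).$$
We call $x,y,s,d$ the four *forms*. Note that $\|p\|=\max(|s(p)|,|d(p)|)$.

An *instance* is a tree $T$ and a positive integer $L$. The leaves of $T$ are *pins*, fixed at integer points. The other $n$ nodes are *gates*, each of degree three. The $2n+1$ edges are *wires*. One pin is the output pad, and directing all wires toward it gives each gate two inputs and one output. Apart from $L$, this is a special case of the problem in [3]. As there, nodes may overlap.

A placement assigns a point to each gate. A wire with ends $p,q$ has length $\|p-q\|$, and the *cost* of a placement is the total length of its wires. A placement is *legal* if every wire has length at most $L$. The *grid problem* asks for a legal placement of least cost with integer coordinates. The *real problem* allows real coordinates.

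Let $D\ge2$ be the longer side of the bounding box of the pins, and let $N$ be the length of the input in binary. Moving every gate to the nearest point of this box lengthens no wire, so the gates may be kept inside it.

### 2.2 Upper Bounds

**Theorem 1.** *The following hold for the grid problem.*

1. *In $O(n)$ arithmetic operations we can find a legal placement or decide that there is none.*
2. *If there is a legal placement, an optimum one can be found in $O(nD^2\log D)$ operations.*
3. *If there is a legal placement and $0<\varepsilon\le1/2$, a legal placement within a factor $1+\varepsilon$ of the optimum can be found in time $\varepsilon^{-2}\log(1/\varepsilon)\,N^{O(1)}$.*

The proof, in the appendix, adapts standard methods.

## 3. THE LOWER BOUNDS

### 3.1 Penalty Systems

We describe our instances in an intermediate language. A *system* consists of variable points and a list of terms of four kinds. Below, $p,q$ are variable points, $\ell$ is a form, $a\le b$ are integers, and $z$ is a fixed integer point.

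| kind | written | penalty |
|---|---|---|
| wire | $p=q$ | $\Vert p-q\Vert$ |
| link | $\ell(p)=\ell(q)$ | $\lvert\ell(p)-\ell(q)\rvert$ |
| bound | $\ell(p)\in[a,b]$ | distance from $\ell(p)$ to $[a,b]$ |
| anchor | $p=z$ | $\Vert p-z\Vert$ |

The wires and links must form a tree on the variable points, and each point may occur in at most three terms. We write $\ell(p)=a$ for the bound $\ell(p)\in[a,a]$. The *size* of a system is its number of points. The penalty of an assignment of positions is the sum of the penalties of the terms.

**Lemma 1.** *Consider a system of size $k$ whose constants lie in $[-M,M]$, where $M$ is a positive integer. In polynomial time we can construct an instance with $O(k)$ gates and $L=16M$, and an integer $W_0$, as follows. Each variable point has its own gate and an integer home position. Read the displacement of that gate from its home as the value of the point. Then:*

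1. *Every legal placement costs at least $W_0$ plus the penalty of its assignment.*
2. *Every assignment with all points in $[-M,M]^2$ extends to a legal placement that costs exactly $W_0$ plus its penalty. If the assignment is integral, the placement is on the grid.*

*Each anchor becomes one pin. Moving $z$ to any real point of $[-M,M]^2$ moves only that pin, and both statements remain true with the same $W_0$.*

The construction is in the appendix. Its main gadget, the link $s(p)=s(q)$, is a diagonal chain of three wires. Two pins pull on each end of the chain, so the total cost is least when all three wires are stretched to length $L$.

*Example* 1: Take points $p_0,\dots,p_k$ and $q_1,\dots,q_k$ with the terms $x(p_0)=1$, $y(p_0)=0$ and, for $1\le i\le k$,
$$s(q_i)=s(p_{i-1}),\quad d(q_i)=0,\quad x(p_i)=x(q_i),\quad y(p_i)=0 .$$
The only assignment of penalty zero is $p_i=(2^{-i},0)$, $q_i=(2^{-i},2^{-i})$. Apply Lemma 1 with $M=1$. The instance has $O(k)$ gates and $L=16$, and every optimum real placement has a coordinate with denominator $2^k$. Thus no fixed refinement of the grid always contains a real optimum.

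### 3.2 Placement on the Grid

On the grid, the halving step of Example 1 becomes a test for evenness. We use this to gain access to the binary digits of a coordinate.

A system with a distinguished point, its *root*, *generates* a set $A\subseteq\mathbb Z^2$ if $A$ is the set of root positions in integer assignments of penalty zero. It generates a set of integers $A$ if it generates $A\times\{0\}$.

When generating sets we may ignore the limit of three terms per point. A point can be replaced by a path of copies joined by wires, with one of its terms on each copy, and this does not change the assignments of penalty zero. One more copy at the end of the root's path leaves the root free to receive a further term.

**Lemma 2.** *Every finite interval of integers is generated by a system of constant size. Given systems generating sets of integers $A,B,E$, and a finite interval $I$, each of the following is generated by joining the systems it mentions and adding $O(1)$ points:*
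$$A\times B,\qquad \{(a,b)\in A\times B: a+b\in E\},\qquad A+B,$$
$$\{a+b: a\in A,\ b\in B,\ a-b\in I\},\qquad \{a-b: a\in A,\ b\in B,\ a+b\in I\}.$$
*At penalty zero, each coordinate of a new point is $0$, $a$, $b$ or the generated number.*

PROOF. An interval needs one point with a bound on $x$ and the bound $y=0$.

Let $r_A=(a,0)$ and $r_B=(b,0)$ be the given roots. Add points $q',q$ with
$$x(q')=0,\quad s(q')=s(r_B),\quad x(q)=x(r_A),\quad y(q)=y(q').$$
These force $q'=(0,b)$ and $q=(a,b)$, so the root $q$ gives $A\times B$. Adding the link $s(q)=s(r_E)$ gives the second set.

For a sum, add a root $r$ with $y(r)=0$ and $s(r)=s(q)$. For a difference, use $d(r)=d(q)$ instead. The side conditions are the bounds $d(q)\in I$ and $s(q)\in I$. □

**Theorem 2.** *From a CNF formula with $2m$ variables and $r$ clauses we can construct, in polynomial time, an instance with $n=O(mr)$, $L=2^{m+7}$ and $D=O(nL)$, and an integer $W=O(nL)$. The instance has a legal grid placement. Its optimum grid cost is $W$ if the formula is satisfiable and at least $W+1$ otherwise.*

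PROOF. We may assume that no clause is empty or contains a variable twice. Split the variables into two halves, and read assignments to the halves as integers $X,Y\in[0,2^m)$. We say that $X$ satisfies a clause if it makes one of the clause's literals true, and likewise for $Y$. Full assignments are represented by the points of
$$\Lambda=\{(4X,4Y): 0\le X,Y<2^m\}.$$
The variables of each half thus occupy bits $2,\dots,m+1$ of a coordinate. Put $M=2^{m+3}$. All sets of integers used below lie in $[-M,M]$.

*Bit patterns.* For $J\subseteq\{0,\dots,m+2\}$, let $P(J)$ be the set of nonnegative integers whose 1-bits all lie in $J$. For $A\subseteq[0,M/2]$ we have
$$\{2a:a\in A\}=\{a+b:a\in A,\ b\in[0,M],\ a-b\in[0,0]\}.$$
Start from $\{0\}$ and go through the bit positions from the highest. At each position double the set, and add $\{0,1\}$ if the position is in $J$. By Lemma 2 this generates $P(J)$ with size $O(m)$. Hence $\Lambda=P(\{2,\dots,m+1\})^2$ is also generated with size $O(m)$.

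*One clause.* For a clause $C$, put
$$F_C=\{4X:0\le X<2^m\}\ \cup\ \{4X+1: X\text{ satisfies }C\}.$$
Let $J^+$ be the set of bit positions of the positive literals of $C$ in the first half. Let $J^-$ be the corresponding set for the negative literals, together with position $0$. Let $J^0$ contain the remaining positions among $2,\dots,m+1$.

A member of $P(J^0\cup J^+\cup J^-)$ lies in $F_C$ exactly when it has a 1 in $J^+$ or a 0 in $J^-$. Therefore
$$F_C=P(J^0)+\Big\{\sum_{j\in J^-}2^j\Big\}+\{a-b: a\in P(J^+),\ b\in P(J^-),\ a+b\in[1,M]\},$$
which is generated with size $O(m)$. Define and generate $G_C$ in the same way for the second half. Now let
$$A_C=\{(a,b)\in F_C\times G_C:\ a+b\in \{1\}+P(\{2,\dots,m+2\})\}.$$
This set is also generated with size $O(m)$. The condition on $a+b$ says that exactly one of $a,b$ is odd, so
$$A_C=\{(4X+1,4Y):X\text{ satisfies }C\}\ \cup\ \{(4X,4Y+1):Y\text{ satisfies }C\}.$$
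In particular, $A_C$ is disjoint from $\Lambda$, and a point of $\Lambda$ is within distance 1 of $A_C$ exactly when its assignment satisfies $C$.

*The formula.* For the $i$-th clause $C_i$ build a *block* with two new points $z_i,a_i$ and four wires:

- one from $z_i$ to the root of a fresh system for $\Lambda$;
- one from $z_i$ to $a_i$;
- one from $a_i$ to the root of each of two fresh systems for $A_{C_i}$.

The block consists of these four wires and three systems. Finally, let $p_0$ be the root of one more system for $\Lambda$, and add points $p_1,\dots,p_r$ with wires $p_i=p_{i-1}$ and $p_i=z_i$. The result is a system of size $O(mr)$ with at most three terms per point.

In an integer assignment all penalties are integers. Each block has penalty at least 1, because penalty zero would put $z_i$ in $\Lambda\cap A_{C_i}$. The total is therefore at least $r$.

Suppose the total equals $r$. Then each block has penalty exactly 1 and all other terms vanish, so $z_i=p_0\in\Lambda$ for every $i$. If $a_i\notin A_{C_i}$, then each of the two systems for $A_{C_i}$, together with its wire to $a_i$, has penalty at least 1. This is impossible. So $a_i\in A_{C_i}$ and $\|a_i-p_0\|\le1$, and the assignment represented by $p_0$ satisfies every clause.

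Conversely, suppose $(X,Y)$ satisfies the formula. Put all $p_i$ and $z_i$ at $(4X,4Y)$, and put $a_i$ at a neighboring point of $A_{C_i}$. Complete each generating system with penalty zero. The total penalty is $r$, and all points lie in $[-M,M]^2$.

Apply Lemma 1 and set $W=W_0+r$. The all-zero assignment extends to a legal grid placement. Its existence also gives $D=O(nL)$ and $W_0\le(2n+1)L$. □

SETH [8] states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\delta)v})$.

**Corollary 1.** *Deciding whether there is a legal grid placement of cost at most $W$ is NP-complete, for numbers in binary. Under SETH there is no $\delta>0$ for which the grid problem can be solved in time $D^{2-\delta}N^{O(1)}$, or approximated within $1+\varepsilon$ by a legal grid placement in time $\varepsilon^{-(2-\delta)}N^{O(1)}$.*

PROOF. A placement inside the bounding box is a certificate, and Theorem 2 gives hardness. In that theorem $N$ is polynomial in $m$ and $r$, while $D$ and $W$ are $O(mr2^m)$. Either algorithm, the second run with $\varepsilon=1/(W+1)$, would decide satisfiability on $v=2m$ variables in time $2^{(1-\delta/2)v}(mr)^{O(1)}$. □

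### 3.3 Placement off the Grid

A bottom-up algorithm represents a sub-tree by its least cost as a function of the position of its parent. For our trees without the bound $L$, this function is a constant plus the distance to a rectangle [3]. It has at most three linear pieces along any horizontal line. We now let the output pad play the role of the parent.

**Theorem 3.** *For every $k$ there is an instance with $O(k)$ gates and $O(k)$-bit numbers whose optimum real cost has exactly $2^k$ linear pieces as the output pad moves along a horizontal segment.*

PROOF. Call positive integers $w_1,\dots,w_k$ *superincreasing* if $w_i>\sum_{j>i}w_j$ for all $i$. We treat any such sequence; the theorem uses $w_i=2^{k-i}$. Put
$$e_i=2^{k-1}w_i,\qquad c_i=2^{k-i}w_i,\qquad M=4e_1 .$$

The system starts with a point $o_0$ anchored at $(t,0)$, where $0\le t\le2e_1$. The anchor is the output pad. Stage $i$, for $1\le i\le k$, has five new points $p_1,p_2,p_3,p_4,o_i$ and the terms

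$$x(p_1)=x(o_{i-1}), \tag{1}$$
$$p_2=p_1,\qquad s(p_2)\in[c_i,M],\qquad d(p_2)\in[-M,c_i], \tag{2}$$
$$y(p_3)=y(p_1),\qquad x(p_3)=0,\qquad s(p_4)=s(p_3), \tag{3}$$
$$d(p_4)=0,\qquad o_i=p_4,\qquad y(o_i)=0. \tag{4}$$

Each point is in at most three terms. Define $\Psi_k=0$ and
$$H_i(u)=|u|/2+\Psi_i(u/2),\qquad \Psi_{i-1}(u)=H_i(|u-c_i|).$$
By downward induction, all these functions are 1-Lipschitz, and each $H_i$ is nondecreasing on $[0,\infty)$.

We claim that the stages after $i$ have total penalty at least $\Psi_i(x(o_i))$. This is clear for $i=k$. Assume it for $i$, and consider stage $i$.

Put $h=s(p_4)/2$. Since $\|p_4-(h,h)\|=|d(p_4)|$, the terms (4) and the later stages contribute at least
$$\|o_i-(h,h)\|+|y(o_i)|+\Psi_i(x(o_i))\ \ge\ |h|+\Psi_i(h)=H_i(s(p_4)).$$
The terms (3) add at least $|y(p_1)-s(p_4)|$, so the total so far is at least $H_i(y(p_1))$.

Put $\rho=|x(p_1)-c_i|$. The two bounds in (2) contribute at least $\max(0,|x(p_2)-c_i|-y(p_2))$. With the wire, the terms (2) therefore add at least $\max(0,\rho-y(p_1))$. The total is now at least $H_i(\rho)$, by monotonicity if $y(p_1)\ge\rho$ and by the Lipschitz property otherwise. Adding (1) gives at least $\Psi_{i-1}(x(o_{i-1}))$, which proves the claim. With the anchor, every assignment has penalty at least $\Psi_0(t)$.

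This value is attained. Let $u_0=t$ and $u_i=|u_{i-1}-c_i|/2$. Take $o_0=(t,0)$, and in stage $i$ take
$$p_1=p_2=(u_{i-1},2u_i),\qquad p_3=(0,2u_i),\qquad p_4=o_i=(u_i,u_i).$$
All coordinates lie in $[0,2e_1]$. Only the terms $y(o_i)=0$ have a penalty, and the total is $\sum_{i\ge1} u_i=\Psi_0(t)$. Write $v_i=2^iu_i$. By Lemma 1 the optimum real cost is
$$F(t)=W_0+\sum_{i=1}^k2^{-i}v_i(t),\qquad v_0(t)=t,\quad v_i(t)=|v_{i-1}(t)-e_i|.$$

Each $v_i$ has one-sided slopes $\sigma_i=\pm1$. The slope of $F$ is $\sum_i2^{-i}\sigma_i$, and it determines all the signs. If some $v_i$ with $i\ge1$ vanishes at $t$, then $\sigma_i$ changes there, so $t$ is a breakpoint of $F$. If none vanishes, all are linear near $t$.

Solving $v_i(t)=0$ backward shows that the breakpoints are exactly
$$e_1\pm e_2\pm\dots\pm e_i,\qquad 1\le i\le k. \tag{5}$$
Every choice of signs occurs, because each intermediate value $e_j\pm\dots\pm e_i$ is positive. The superincreasing property also makes the numbers (5) distinct and puts them in $(0,2e_1)$. There are $2^k-1$ of them. □

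**Corollary 2.** *The optimum cost of the real problem cannot be computed in NC unless P = NC.*

PROOF. Karloff and Ruzzo [9] proved that the following problem is P-complete: given superincreasing $b_1,\dots,b_h$ and an integer $\beta$, decide whether $\beta$ is a subset sum. We may assume $0\le\beta\le B=\sum b_j$.

Apply the construction above with $k=h+2$ and the superincreasing sequence $(2B+2,\,2b_1,\dots,2b_h,\,1)$. After division by $2^{k-1}$, the breakpoints (5) with $i<k$ are even. Those with $i=k$ are the numbers $4\sigma+2\pm1$, where $\sigma$ is a subset sum. So $\beta$ is a subset sum exactly when $t=2^{k-1}(4\beta+3)$ is a breakpoint.

All breakpoints are integers, so this holds exactly when $F(t-1)+F(t+1)\ne2F(t)$. The three instances can be built in NC, since their coordinates need only shifts and iterated additions. □

## 4. RELATED WORK

Without length bounds, tree placement separates into two one-dimensional problems. Sankoff and Rousseau [15] gave the general dynamic program for placing a tree of fixed topology in a metric space. Fischer and Paterson [5] handled arbitrary edge weights in $O(n\log n)$ time, and Kolmogorov, Pock and Rolínek [10] treated more general node costs. The DP algorithm [3] is linear for unit weights and allows external nets.

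Length bounds alone also separate, in the forms $s$ and $d$. This is the geometry of DME [2]. Sarrafzadeh and Wong [16] gave polynomial algorithms for minimizing the longest edge of a tree of fixed topology. Part 1 of Theorem 1 adds only a parity check to the usual tilted rectangle method.

The closest work we know is that of Maßberg [12]. He minimizes the rectilinear length of a tree of fixed topology subject to bounds on the lengths of its root-to-leaf *paths*. That problem has half-integral optima and a combinatorial polynomial algorithm. Example 1 shows that half-integrality fails when the bounds are on single wires. Exact algorithms are also known for delay-optimal tree placement [11]. We know of no earlier hardness result for the problem of Section 2, which has a fixed topology and no obstacles or overlap constraints.

Several of our ingredients come from elsewhere. Integer programming is NP-hard for bounded treewidth and small coefficients, with large numbers built by repeated doubling [7]. That result is free to choose its constraints, whereas here the only data are a tree, its pins and one number $L$. Splitting the variables of a formula into two halves is a standard step in SETH reductions [17]. Exponentially many breakpoints in general parametric linear programs are due to Murty [13], and repeated folding by absolute values appears in [1]. The new steps are the realization of such arithmetic by unit-weight wires (Lemma 1) and the clause construction, which stores $m$ variables in $m+O(1)$ bits and so gives the exact exponent.

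## 5. APPLICATIONS

Timing-driven flows often convert slacks into an upper bound on the length of each net [14]. The instances of Section 3 have a single common bound. The lower bounds therefore apply to any extension of [3] that accepts net length budgets, including extensions with weights, larger fanin or external rectangles.

They also apply when no bound is given and we first minimize the longest wire and then the total length. The system in Theorem 2 contains a bound $d(q)=0$. Its gadget has two pins at distance $2L$ wired to one gate, so $L$ is the least possible length of the longest wire. Hence this two-level problem is NP-hard on the grid, for coordinates in binary.

## 6. CONCLUSIONS

Total length and maximum length each have a constant-size summary on a tree. Together they give an NP-hard grid problem, whose exponents in $D$ and in $1/\varepsilon$ are both 2 under SETH. Off the grid, any dynamic program that lists the pieces of its cost functions takes exponential time in the worst case, although linear programming solves the problem in polynomial time.

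We leave open whether the real problem has a strongly polynomial algorithm, and whether the grid problem remains hard when the gates form a path.

## Appendix A: Proof of Lemma 1

First add bounds $x(p)\in[-M,M]$ until every point is in exactly three terms. Their penalties are nonnegative and vanish on $[-M,M]^2$, so it suffices to treat the enlarged system.

We replace each term by a gadget that attaches one wire to each of its points. Every new gate has degree three. A gadget for a wire or a link prescribes the difference between the homes of its two points. These terms form a tree, so we can put one home at the origin and determine the rest.

Write $h(g)$ for the home of a gate $g$, and let $g$ itself denote its displacement. For each gadget we prove that its length in any legal placement is at least a constant plus the penalty of its term. We then give a legal extension attaining this value when $p,q\in[-M,M]^2$. The extension is integral when $p$ and $q$ are. The lemma follows, with $W_0$ the sum of the constants.

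We treat the forms $x$ and $s$. Exchanging the axes gives the gadgets for $y$, and reflecting in the $x$-axis gives those for $d$. Recall that $L=16M$.

**Wire and anchor.** For $p=q$, give the two gates the same home and join them. For $p=z$, join $p$ to a pin at $h(p)+z$. The length equals the penalty, and it is at most $4M$ on $[-M,M]^2$.

**Bound $x(p)\in[a,b]$.** Add a gate $g$ with home $h(p)$. Join it to $p$ and to pins at $h(p)+(a,-M)$ and $h(p)+(b,M)$.

The vertical lengths total at least $2M$. The horizontal lengths total at least $b-a$ plus the distance from $x(p)$ to $[a,b]$.

For equality take $g=(\xi,y(p))$, where $\xi$ is the point of $[a,b]$ nearest to $x(p)$. Each wire then has length at most $4M$.

**Bound $s(p)\in[a,b]$.** Add a gate $g$ with home $h(p)$. Join it to $p$ and to pins at $h(p)+(8M+a,\,8M)$ and $h(p)-(8M-b,\,8M)$.

The pin wires have lengths at least $L+a-s(g)$ and $L-b+s(g)$. Legality therefore forces $s(g)\in[a,b]$, and these two wires total at least $2L+a-b$. The third wire has length at least $|s(p)-s(g)|$, which is at least the penalty.

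For equality take $g=(\xi-y(p),\,y(p))$, where $\xi$ is the point of $[a,b]$ nearest to $s(p)$. Since $|x(g)|\le2M$, both estimates for the pin wires are exact, and both are at most $L$. The third wire has length $|s(p)-\xi|\le3M$.

**Link $x(p)=x(q)$.** Set $h(q)=h(p)+(0,2M)$. Add a path of gates $f,g,g',f'$, where $f,g$ have home $h(p)$ and $g',f'$ have home $h(q)$. Join $g$ to $p$ and $g'$ to $q$. Join $f$ to the two pins $h(p)+(\pm M,-M)$ and $f'$ to the two pins $h(q)+(\pm M,M)$.

The three wires at $f$ total at least $3M+y(g)$, and those at $f'$ total at least $3M-y(g')$. The wire $gg'$ has length at least $|x(g)-x(g')|+2M+y(g')-y(g)$. Adding the wires to $p$ and $q$, the gadget has length at least
$$8M+|x(g)-x(g')|+\|p-g\|+\|q-g'\|\ \ge\ 8M+|x(p)-x(q)|.$$

For equality take $g=p$, $g'=q$, $f=(x(p),-M)$ and $f'=(x(q),M)$. Each wire then has length at most $6M$.

**Link $s(p)=s(q)$.** Let $e=(8M,8M)$ and set $h(q)=h(p)+e$. Add a path of gates $f,g,g',f'$ with homes $h(p)-e$, $h(p)$, $h(q)$, $h(q)+e$. Join $g$ to $p$ and $g'$ to $q$. Join $f$ to two pins at $h(f)-e/2$ and $f'$ to two pins at $h(f')+e/2$.

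The three wires of the path have lengths at least
$$\lambda_1=L+s(g)-s(f),\quad \lambda_2=L+s(g')-s(g),\quad \lambda_3=L+s(f')-s(g').$$
Legality gives $\lambda_j\le L$. The four pin wires total at least
$$2\big(8M+s(f)\big)+2\big(8M-s(f')\big)=8L-2(\lambda_1+\lambda_2+\lambda_3).$$
These seven wires therefore total at least
$$5L+\sum_{j=1}^3(L-\lambda_j)\ \ge\ 5L+(L-\lambda_2)=5L+|s(g)-s(g')|.$$
With the wires to $p$ and $q$, the gadget has length at least $5L+|s(p)-s(q)|$.

For equality take $f=g=p$ and $f'=g'=(s(p)-y(q),\,y(q))$. All these coordinates are at most $3M$ in absolute value, so the estimates for the seven wires are exact. The path wires have length $L$, the pin wires have length at most $10M$, and the wire $g'q$ has length $|s(p)-s(q)|\le4M$. □

## Appendix B: Proof of Theorem 1

In the coordinates $(s,d)$, the grid points are the integer pairs of equal parity. A wire is legal when its ends differ by at most $L$ in each coordinate.

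**Part 1.** Let a *box* be a product of two intervals with integer ends in these coordinates. We claim that the positions of a node that extend to a legal grid placement of its sub-tree are the grid points of a box. This is clear for a pin. We store the smallest such box $R$, and stop if the set is empty.

Let $R'$ be $R$ enlarged by $L$ on all sides. We show that every grid point $p\in R'$ is within distance $L$ of a grid point of $R$. The points of $R$ within distance $L$ of $p$ form a nonempty box. If that box has two integer pairs, it has two adjacent ones, and one of them is a grid point.

Otherwise it is a single pair $q$. In each coordinate, either $R$ has width zero, or $q$ is at an end of $R$ and differs from $p$ by exactly $L$. If the second case holds in both coordinates, $q$ is a grid point by parity. If not, $R$ is a point or a segment with end $q$, and $q$ is a grid point because $R$ is smallest.

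The box of a gate is thus found by intersecting the enlarged boxes of its inputs and shrinking the result to its grid points. This takes constant time. A legal placement exists exactly when the output pad lies in the enlarged box of its gate. A top-down pass then chooses the positions.

**Part 2.** For each node $v$ and each grid point $p$ of the bounding box, let $f_v(p)$ be the least cost of a legal placement of the sub-tree of $v$ inside the box with $v$ at $p$. Set it to $\infty$ if there is none. The table of a gate is the sum, over its two inputs $v$, of the tables
$$f'_v(p)=\min\{f_v(q)+\|p-q\|:\ \|p-q\|\le L\}.$$
We may assume $L\le2D$. We treat the four quadrants for $q-p$ separately, and describe the first.

Let $\Delta_a=\{(i,j)\in\mathbb Z^2: i,j\ge0,\ i+j\le a\}$. We need the minimum of $f_v(q)+s(q)$ over $q\in p+\Delta_L$, from which we subtract $s(p)$. As in logarithmic decompositions of morphological filters [6], we use
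$$\Delta_{a+b}=\Delta_a\cup(\Delta_a+(b,0))\cup(\Delta_a+(0,b))\qquad\text{for }1\le b\le a/2+1 .$$
This holds because $i+j>a$ implies $i\ge b$ or $j\ge b$. So the table of minima for $\Delta_{a+b}$ follows from that for $\Delta_a$ in $O(D^2)$ operations. A shifted triangle whose corner leaves the box lies wholly outside it and is ignored.

Starting from $a=0$, we reach $L$ in $O(\log D)$ steps. The optimum is read at the output pad, and the placement is recovered top-down.

**Part 3.** Let $g$ be the legal grid placement from part 1. Let $p$ be an optimum real placement, found by linear programming. We round $p$ by a proximity argument in the style of [4].

Fix one of the forms $s,d$, and write $g_v,p_v$ for its values at node $v$. We seek values $g_v+2k_v$ with integers $k_v$ that vanish at the pins. They are legal in this coordinate if, for both directions $(u,v)$ of every wire,
$$k_u-k_v\le c_{uv},\qquad\text{where } c_{uv}=\lfloor(L-g_u+g_v)/2\rfloor\ge0 .$$
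The real numbers $\kappa_v=(p_v-g_v)/2$ violate each constraint by at most $1/2$.

Merge all pins into one node $o$, and let $\operatorname{dist}$ be the shortest path distance for the arc lengths $c$. A shortest path needs at most $n$ arcs, so $\kappa_u-\kappa_v\le\operatorname{dist}(u,v)+n/2$. The integers
$$k'_u=\min_v\big(\operatorname{dist}(u,v)+\lfloor\kappa_v\rfloor\big)$$
satisfy all the constraints, and $\kappa_u-n/2-1\le k'_u\le\kappa_u$. Put $k_u=k'_u-k'_o$. Then $k_o=0$ and $|k_u-\kappa_u|\le n/2+1$.

Doing this for both forms preserves parity, so it gives a legal grid placement. Each gate is within distance $n+2$ of its position in $p$. The cost therefore exceeds the real optimum by at most $3n(n+2)$.

Every placement costs at least $D$. If $\varepsilon D\ge3n(n+2)$, the rounded placement is within a factor $1+\varepsilon$ of the optimum. Otherwise $D<3n(n+2)/\varepsilon$, and part 2 finds an optimum placement in the stated time. □
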